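\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\vx{\vec{x}}
\def\vy{\vec{y}}
\def\vz{\vec{z}}

\begin{document}

\title{The Worst-Case Convergence Time of Communication-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-Free Learning (CFL) solves Constraint Satisfaction
Problems (CSPs) in which each of $N$ variables, taking one of $D$
values, learns only whether all of its own clauses hold. Duffy,
Bordenave and Leith bounded its convergence time on satisfiable
problems by $\exp(O(N^2))$ and conjectured that the truth is nearer
to $\exp(O(N))$. For synchronous updates and fixed $D\ge2$, we
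determine the worst case up to a factor $\exp(O(N\log N))$. With
parameters chosen from $N$ and $D$ alone, CFL solves every satisfiable
CSP in expected time $\exp(\pi\sqrt{(D-1)/3}\,N^{3/2}+O(N\log N))$,
and no choice of parameters improves the leading term. With fixed
parameters $a$ and $b$, the leading term of the exponent is
$\frac12N^2\log(1+(D-1)b/a)$. A single-exponential bound is therefore
impossible. These lower bounds use long clauses, but when $a=b$ we
also rule out a single-exponential bound for 3-SAT.
\end{abstract}

\section{Introduction}

In a Constraint Satisfaction Problem (CSP), values from
$\{1,\ldots,D\}$ must be given to $N$ variables so that every one of
a list of clauses holds. Duffy, Bordenave and Leith \cite{DBL}
observed that channel allocation, transmission scheduling and network
coding lead to CSPs whose variables sit on devices that cannot
exchange messages. A device can sense that something is wrong, but
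not what. Their Communication-Free Learning (CFL) algorithm works
with this single bit of feedback.

CFL has two parameters $a,b\in(0,1]$. The main theorem of \cite{DBL}
says that, with probability at least $1-\epsilon$, it solves any
satisfiable CSP within
\begin{align}
\label{eq:old}
N\exp\left(\frac{N(N+1)}{2}\log(\gamma^{-1})\right)\log(\epsilon^{-1})
\end{align}
iterations, where $\gamma=\min(a,b)/(D-1+a/b)$. Since $\gamma\le1/D$,
the exponent is at least quadratic in $N$ however the parameters are
set. For graph colouring they obtained the exponent
$2N\log(\gamma^{-1})$, and they conjectured that the general case is
closer to this. We find the true exponent, including its leading
constant.

\subsection{Motivating example: a chain of implications}
\label{sec:example}

Take Boolean variables and the clauses
\begin{align*}
x_1\wedge\cdots\wedge x_{j-1}&\Rightarrow x_j &&(1\le j\le N),\\
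x_1\wedge\cdots\wedge x_{j-1}\wedge x_k&\Rightarrow x_j &&(1\le j<k\le N).
\end{align*}
The only solution makes every variable true. The second family is
logically redundant, but it corrupts the feedback. Until the solution
is reached, every true variable is unsatisfied, while every false
variable except the first is satisfied.

Thus variables become true one at a time, and must then stay true
while being told to change. Informally, there are two costs. When
$a=1$ and $b$ is small, erasing a variable's memory of its old value
costs about $\pi^2/(6b)$ in log-probability, and holding the new value
costs about $b$ per round. The total is about $\pi^2N/(6b)+bN^2/2$,
which is smallest when $b$ is of order $N^{-1/2}$. We will prove that
this calculation gives the correct worst-case exponent for optimally
tuned CFL.

\subsection{Contribution}

We make three main contributions, with $D\ge2$ fixed in all asymptotic
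statements. Firstly, we sharpen \eqref{eq:old} for every satisfiable
CSP. With $a=1$ and $b$ of order $N^{-1/2}$, the exponent falls from
order $N^2$ to order $N^{3/2}$. Secondly, we prove that the new
exponent is attained up to an additive $O(N\log N)$, both for each
fixed $(a,b)$ and after optimizing over $(a,b)$. This refutes the
conjecture of \cite{DBL}, read as an $\exp(O(N))$ bound. Thirdly, for
$a=b$, the choice used in the experiments of \cite{DBL}, we show that
the conjecture already fails for 3-SAT. We also note that the obstacle
is particular to CFL, as a simple solver that knows $N$ and the round
number needs expected time at most $ND^N$.

Section \ref{sec:setting} gives definitions and reviews earlier work.
Section \ref{sec:CFL} states the upper and lower bounds for general
CSPs. Section \ref{sec:short} treats short clauses, Section
\ref{sec:clock} describes the alternative solver and Section
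\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{CSPs with one bit of feedback}
\label{sec:setting}

We use the model of \cite{DBL}. Logarithms are natural and $D\ge2$.

\begin{definition}[CSP]
A CSP is a finite family of clauses
$\Phi_m:\{1,\ldots,D\}^N\to\{0,1\}$. An assignment $\vx$ violates
clause $m$ if $\Phi_m(\vx)=0$, and is a solution if it violates no
clause. The CSP is satisfiable if it has a solution.
\end{definition}

\begin{definition}[Unsatisfied variables]
Variable $i$ participates in a clause if, for some assignment,
changing $x_i$ alone changes the value of the clause. We write
$U(\vx)$ for the set of variables participating in a clause violated
by $\vx$. These variables are unsatisfied and the rest are satisfied.
\end{definition}

The value of a clause depends only on its participants. A
decentralized solver produces assignments $\vx(0),\vx(1),\ldots$ in
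synchronous rounds. In round $t$, variable $i$ is told only whether
$i\in U(\vx(t))$. The solver must stay at the first solution that it
finds, and its convergence time is
\begin{align*}
\tau=\inf\{t\ge0:\vx(t)\text{ is a solution}\}.
\end{align*}

\subsection{Related work - the general exponent has remained quadratic}

The proof of \eqref{eq:old}, which develops an argument for colouring
in \cite{DOS}, fixes a solution and considers the trajectory on which
every unsatisfied variable moves to its value in that solution. Our
upper bound uses the same trajectory. What is new is that we account
for the learning that takes place along it, and prove that the
resulting estimate is sharp.

Later analyses of CFL concern colouring. Checco and Leith \cite{CL13}
allow asymmetric sensing, obtaining the exponent
$N^4\log(\gamma^{-1})$ under a connectivity condition and recovering
\eqref{eq:old} under perfect sensing. In \cite{CL17} they add periodic
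resets and obtain time $O(N\log N)$ when there are more colours than
the maximum degree. We know of no earlier improvement of
\eqref{eq:old} for general CSPs.

When $a=b=1$, CFL resamples the variables of all violated clauses at
once, and so resembles the Moser--Tardos algorithm \cite{MT}. Gao, He
and Jiang \cite{GHJ} prove exponential lower bounds for that algorithm
and for WalkSAT on 3-SAT. Those results concern the repair of one
clause at a time, and do not give super-exponential times.

The dynamics on our hard instances are a random version of the
parallel pebbling game of Alwen and Serbinenko \cite{AS}. For short
clauses we borrow the argument of Alwen, Blocki and Pietrzak
\cite{ABP} that depth-robust graphs are costly to pebble, and we use
graphs constructed in \cite{ABH}. Lemma \ref{le:drift} uses the
exponential drift method, for which see Hajek \cite{Hajek}.

\section{The convergence time of CFL}
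\label{sec:CFL}

\subsection{The algorithm}

The parameters $a,b\in(0,1]$ are common to all variables and do not
change during a run. Put
\begin{align*}
\theta=\frac{a}{a+(D-1)b},\qquad \eta=\frac{b}{a+(D-1)b},
\end{align*}
so that $\theta+(D-1)\eta=1$ and $\gamma=b\min(\theta,\eta)$. As
$a\le1$,
\begin{align}
\label{eq:theta}
\theta\le\frac1{1+(D-1)b}\le\frac1{1+b},\qquad 1-\theta\ge\frac b2.
\end{align}
Variable $i$ holds a probability vector $p_i(t)$, with $p_i(0)$
uniform. In round $t$ the values $x_i(t)$ are drawn independently from
these vectors. A satisfied variable sets $p_i(t+1)$ to the point mass
at $x_i(t)$. An unsatisfied variable sets
\begin{align*}
p_{i,j}(t+1)=(1-b)p_{i,j}(t)+
\begin{cases}
b\theta&\text{if }j=x_i(t),\\
b\eta&\text{otherwise.}
\end{cases}
\end{align*}
This is Algorithm 1 of \cite{DBL} in different notation.

\subsection{A sharper bound for every satisfiable CSP}

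Define $h_r=\theta-(\theta-\gamma)(1-b)^{r-1}$ for $r\ge1$, with the
convention $0^0=1$, and
\begin{align*}
H_N=\sum_{r=1}^N(N+1-r)\log(h_r^{-1}).
\end{align*}

\begin{theorem}
\label{thm:upper}
For every satisfiable CSP and all $a,b\in(0,1]$, CFL satisfies
$\EE\tau\le Ne^{H_N}$. For $\epsilon\in(0,1)$, with probability at
least $1-\epsilon$,
\begin{align*}
\tau\le N\left\lceil e^{H_N}\log(\epsilon^{-1})\right\rceil.
\end{align*}
The exponent obeys
\begin{align}
\label{eq:H}
H_N\le\frac{N(N-1)}2\log\frac1\theta+\frac{\pi^2N}{6b}
+N\log\frac1\gamma.
\end{align}
If no clause has more than two participants, the bounds on $\tau$ also
hold with $2N\log(\gamma^{-1})$ in place of $H_N$.
\end{theorem}

Since $h_r\ge\gamma$, the exponent $H_N$ never exceeds the one in
\eqref{eq:old}. For fixed parameters with $b<1$ its leading term is
strictly smaller. For example, the setting $D=2$, $a=b=0.2$ used for
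3-SAT in \cite{DBL} gives $2^{N^2/2+O(N)}$ in place of
$10^{N^2/2+O(N)}$. The last statement of the theorem only records that
the colouring argument of \cite{DBL} covers all two-variable clauses.

\subsection{Parameterization}

The bound \eqref{eq:old} is best when $a=b=1$, where the algorithm has
no memory. In contrast, \eqref{eq:H} shows that memory helps.
Balancing its first two terms changes the order of the exponent. Let
\begin{align*}
\kappa_D=\pi\sqrt{(D-1)/3}.
\end{align*}

\begin{corollary}
\label{cor:tuned}
Let $N\ge4$, $a=1$ and $b=\pi/\sqrt{3(D-1)N}$. Then Theorem
\ref{thm:upper} holds for every satisfiable CSP with
\begin{align*}
H_N\le\kappa_DN^{3/2}+N\log(D^2N).
\end{align*}
\end{corollary}

\subsection{The bounds are sharp}

One sequence of instances matches both upper bounds. For $D=2$ it is
the example of Section \ref{sec:example}.

\begin{theorem}
\label{thm:lower}
Fix $D\ge2$. There are satisfiable CSPs $F_N$, with $N$ variables and
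$N(N+1)/2$ clauses of up to $N$ participants, on which CFL behaves as
follows as $N\to\infty$.

(i) For fixed $a,b\in(0,1]$ there is $C=C(a,b,D)$ such that, with
probability tending to one,
\begin{align*}
\tau\ge\exp\left(\frac{N^2}2\log\frac1\theta-CN\log N\right).
\end{align*}

(ii) There is $C=C(D)$ such that, with probability tending to one
uniformly over all $a,b\in(0,1]$,
\begin{align*}
\tau\ge\exp\left(\kappa_DN^{3/2}-CN\log N\right).
\end{align*}
\end{theorem}

The uniformity in (ii) allows the parameters to depend on $N$ in any
way. Let $T_N(a,b)$ be the supremum of $\EE\tau$ over satisfiable CSPs
with $N$ variables. The three preceding results immediately give our
main conclusion.

\begin{corollary}
For fixed $D\ge2$,
\begin{align*}
\inf_{a,b\in(0,1]}\log T_N(a,b)=\kappa_DN^{3/2}+O(N\log N).
\end{align*}
If $a$ and $b$ are also fixed, then
\begin{align*}
\log T_N(a,b)=\frac{N^2}2\log\frac1\theta+O(N\log N).
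\end{align*}
\end{corollary}

\section{Short clauses}
\label{sec:short}

As $F_N$ has long clauses, one might hope to save the conjecture for
$k$-SAT, where variables are Boolean and each clause is a disjunction
of at most $k$ literals. For fixed parameters, Theorem \ref{thm:upper}
does so when $k=2$. For $a=b$, this is as far as one can go.

\begin{theorem}
\label{thm:sat}
Let $D=2$ and $a=b$. There is an absolute constant $c>0$ and there are
satisfiable formulas with $N$ variables and at most $N^2$ clauses on
which, with probability tending to one uniformly in $b\in(0,1]$:

(i) $\tau\ge\exp(cN\log N)$, the formulas being instances of 3-SAT;

(ii) $\tau\ge\exp(cN^2/\log N)$, the formulas being instances of 4-SAT
and $N$ running through an infinite sequence.
\end{theorem}

\section{A solver with a shared round counter}
\label{sec:clock}

The lower bounds above exceed the cost of exhaustive search, so it is
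natural to ask whether the feedback model is responsible. It is not,
provided the variables know $N$ and the round number. Whenever $t$ is
a multiple of $N$, let each variable privately draw a uniform target
value $z_i$. In every round, let an unsatisfied variable move to its
current target and a satisfied variable keep its value. No messages
are needed. Scheduled resets of a different kind were used for
colouring in \cite{CL17}.

\begin{proposition}
\label{prop:clock}
On every satisfiable CSP, and from any initial assignment, this solver
has $\EE\tau\le ND^N$. Conversely, for any decentralized solver and
integer $T\ge1$, some satisfiable CSP has $\PP(\tau<T)\le TD^{-N}$.
\end{proposition}

\section{Conclusions}
\label{sec:conc}

For a fixed number of values, the logarithm of the worst-case
convergence time of CFL is of order $N^2$ with fixed parameters and of
order $N^{3/2}$ with the best parameters, and we have identified the
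constant in each case. The suspicion in \cite{DBL} that \eqref{eq:old}
is loose is thus correct for every fixed $(a,b)$ with $b<1$, although
the colouring bound does not extend to general CSPs.

For $k$-SAT with fixed $k\ge3$ our bounds do not match. With fixed
$a=b$, the gap in the exponent is a factor of $\log N$ for $k\ge4$ and
is larger for $k=3$. We also leave open whether CFL can be made faster
in the worst case by varying its parameters over time or between
variables.

\appendix[Convergence Proofs]

\subsection{Upper bounds}

For $x>0$ let $\phi(x)=-\log(1-(1-b)^x)$.

\begin{lemma}
\label{le:calc}
For $b\in(0,1]$ we have $\sum_{r\ge1}(r-1)\phi(r)\le2/b^2$ and
\begin{align*}
\frac{\pi^2}{6b}-\log\frac1b-3\le\sum_{r\ge1}\phi(r)\le\frac{\pi^2}{6b}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
If $b=1$ then $\phi=0$ and the claims hold. Otherwise put
$\beta=-\log(1-b)$, so that $1/b-1\le1/\beta\le1/b$. Integrating
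$\phi(x)=\sum_{k\ge1}e^{-k\beta x}/k$ gives
\begin{align*}
\int_0^\infty\phi(x)\,dx=\frac{\pi^2}{6\beta},\qquad
\int_0^\infty x\phi(x)\,dx=\frac{\zeta(3)}{\beta^2}.
\end{align*}
As $\phi$ is decreasing, both upper bounds follow, and
$\sum_r\phi(r)\ge\int_1^\infty\phi$. Concavity gives $1-(1-b)^x\ge bx$
on $[0,1]$, so $\int_0^1\phi\le1+\log(1/b)$. The lower bound follows
since $1+\pi^2/6<3$.
\end{IEEEproof}

Fix a solution $\vz$. As in \cite{DBL}, given any assignment $\vy(0)$,
define
\begin{align}
\label{eq:path}
y_i(s+1)=
\begin{cases}
z_i&\text{if }i\in U(\vy(s)),\\
y_i(s)&\text{otherwise.}
\end{cases}
\end{align}
Let $f_i$ be the first $s$ with $i\in U(\vy(s))$, or $\infty$ if there
is none. Then $y_i(s)=z_i$ for all $s>f_i$. A clause violated by
$\vy(s)$ has a participant $i$ with $y_i(s)\ne z_i$, and this
participant has $f_i=s$. Hence the trajectory first reaches a solution
at some step $L\le N$, and each of $0,\ldots,L-1$ occurs among the
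$f_i$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Condition on the history up to and including round $t$, and put
$\vy(0)=\vx(t)$. We bound the probability that $\vx(t+s)=\vy(s)$ for
$s=1,\ldots,L$, one step at a time.

Up to step $f_i$, variable $i$ keeps its value with probability one.
We claim that at step $f_i+r$ it draws $z_i$ with probability at least
$h_r$. For $r=1$ this holds because every entry of $p_i$ is at least
$\gamma=h_1$ after an unsatisfied update. If the variable draws $z_i$
when $p_{i,z_i}\ge h_r$, the updated entry is either $1$ or at least
$(1-b)h_r+b\theta=h_{r+1}$. This proves the claim.

For $r\le L$, the factor $h_r$ is needed only for variables with
$f_i\le L-r$. There are at most $N+1-r$ of these, since each of the
$r-1$ values $L-r+1,\ldots,L-1$ is taken by some $f_i$. The trajectory
is therefore followed with probability at least $e^{-H_N}$, whatever
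the history. Consequently
\begin{align*}
\PP(\tau>kN)\le(1-e^{-H_N})^k\qquad(k=0,1,\ldots),
\end{align*}
which gives both bounds on $\tau$. For $r\ge2$ we have
$\log(1/h_r)\le\log(1/\theta)+\phi(r-1)$, so \eqref{eq:H} follows from
Lemma \ref{le:calc}.

Now suppose that clauses have at most two participants, and that one
involving $i$ is violated by $\vy(s)$ with $s\ge f_i+2$. It must have
a second participant $j$ with $y_j(s)\ne z_j$, so
$j\notin U(\vy(s-1))$. Neither variable changed between steps $s-1$
and $s$, so the clause was violated by $\vy(s-1)$, a contradiction.
Thus each variable is unsatisfied at most twice, and the trajectory
has probability at least $\gamma^{2N}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:tuned}]
Here $b<1$, $\log(1/\theta)\le(D-1)b$ and
$\gamma\ge b^2/D\ge1/(D^2N)$. Each of the first two terms of
\eqref{eq:H} is at most $\kappa_DN^{3/2}/2$.
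\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:clock}]
In each block of $N$ rounds the targets form a solution with
probability at least $D^{-N}$, independently of the past. When they
do, the solver follows \eqref{eq:path} and finishes within the block.

The converse is the usual black-box search argument. Take a single
clause that holds only at $\vz$. All variables are unsatisfied before
$\tau$, so up to time $\tau$ the assignments agree with a random
sequence that does not depend on $\vz$. Its first $T$ terms contain a
uniformly chosen $\vz$ with probability at most $TD^{-N}$.
\end{IEEEproof}

\subsection{The hard instances}

Call a variable \emph{right} if its value is $1$ and \emph{wrong}
otherwise. Let $G$ be a directed graph on $\{1,\ldots,N\}$ whose edges
run from smaller to larger indices. The CSP $F(G)$ has the following
clauses.
\begin{itemize}
\item For each $j$, one that is violated exactly when $j$ is wrong and
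all its parents are right.
\item For each $j$ and each $k$ other than $j$ and its parents, one
that is violated exactly when $j$ is wrong, all its parents are right
and $k$ is right.
\end{itemize}
The wrong variable of least index has only right parents. Hence the
unique solution is $(1,\ldots,1)$. At every other assignment the
unsatisfied variables are the right variables together with the wrong
variables whose parents are all right. We modify the process by
treating every variable as unsatisfied at the solution, which does not
affect $\tau$.

Write $u_i(t)=p_{i,1}(t)$ and let $R(t)$ be the number of right
variables in round $t$. The $u_i(s)$ are determined before the
conditionally independent draws of round $s$. So, for any
deterministic finite set $I$ of pairs and constants $c_{i,s}\ge0$,
successive conditioning gives
\begin{multline}
\label{eq:product}
\PP\big(x_i(s)=1,\ u_i(s)\le c_{i,s}\text{ for all }(i,s)\in I\big)\\
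\le\prod_{(i,s)\in I}c_{i,s}.
\end{multline}
We also use the bounded differences inequality \cite{McD}. If $Z$ is a
function of independent random variables, the $j$th of which can
change it by at most $d_j$, and $\sigma^2=\sum_jd_j^2$, then for
$\mu,y>0$
\begin{align}
\label{eq:bd}
\begin{split}
\EE e^{\mu(Z-\EE Z)}&\le e^{\mu^2\sigma^2/8},\\
\PP(Z-\EE Z\ge y)&\le e^{-2y^2/\sigma^2}.
\end{split}
\end{align}

\subsection{Lower bounds for general CSPs}

Let $F_N=F(G)$, where $G$ has every edge $i\to j$ with $i<j$. Let
$J(t)$ be the least wrong index in round $t$, if there is one. Then
$u_i(0)=1/D$ and
\begin{align}
\label{eq:u}
u_i(t+1)=
\begin{cases}
(1-b)u_i(t)+b\theta&\text{if }x_i(t)=1,\\
(1-b)u_i(t)+b\eta&\text{if }i=J(t),\\
0&\text{otherwise.}
\end{cases}
\end{align}
In particular, at most one variable turns from wrong to right in each
round. The next lemma captures the cost of holding right values.

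\begin{lemma}
\label{le:runs}
For every $\vartheta\in[\theta,1]$ and $t\ge N$,
\begin{align*}
\PP(\tau=t)\le N!\,\vartheta^{N^2/2}
\exp\left(\frac{N(1-\vartheta)}{b\vartheta}\right).
\end{align*}
\end{lemma}

\begin{IEEEproof}
If $\tau=t$, then for each $r\le N$ at most $r-1$ variables are ever
wrong in rounds $t-r+1,\ldots,t$. Choosing $i_N$ first, we can
therefore list the variables as $i_1,\ldots,i_N$ so that $i_r$ is right
throughout those $r$ rounds. By \eqref{eq:u}, after $k\ge0$ consecutive
right rounds,
\begin{align*}
u_i\le\theta+(1-\theta)(1-b)^k
\le\vartheta+(1-\vartheta)(1-b)^k.
\end{align*}
The product of the last expression over $k=0,\ldots,r-1$ is at most
$\vartheta^r\exp((1-\vartheta)/(b\vartheta))$. Apply
\eqref{eq:product} and sum over the $N!$ lists.
\end{IEEEproof}

When $b$ is very small, holding is cheap, and we must exclude the
possibility that the $u_i$ climb slowly over a long period.

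\begin{lemma}
\label{le:drift}
Let $b\le1/4$, $N\ge4$ and $\lambda=\min(1/(8b),N/32)$. For every $a$
and every integer $T\ge1$,
\begin{align*}
\PP(\tau<T)\le e^{-N/32}+2T^2e^{-\lambda N/8}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Put $S(t)=\sum_iu_i(t)$ and $\mu=\lambda b\le1/8$. Condition on the
history before the draws of round $t$, and omit $t$ from the notation.
Let $\xi_i$ indicate that $i$ is right, and set
\begin{align*}
V=\sum_iu_i(1-u_i),\qquad Y=\frac{S(t+1)-S(t)}b.
\end{align*}
In the three cases of \eqref{eq:u}, variable $i$ contributes
$\theta-u_i$, $\eta-u_i$ and $-u_i/b$ to $Y$. We claim that
$\EE e^{\mu Y}\le1$ whenever $S\ge N/2$. In both cases below we use
independence and $e^y\le1+y+y^2$ for $|y|\le1$.

Suppose that $V\le4$. Since $-u_i/b\le-u_i$,
\begin{align*}
Y\le\eta-(1-\theta)S+\theta\sum_i(\xi_i-u_i).
\end{align*}
Using $\eta\le1-\theta$, \eqref{eq:theta} and $S-1\ge N/4$, we obtain
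\begin{align*}
\log\EE e^{\mu Y}&\le-\mu(1-\theta)(S-1)+\mu^2V\\
&\le\mu b\,(-N/8+4\lambda)\le0.
\end{align*}

Suppose that $V>4$. Since $-u_i/b\le-2u_i$ and $\eta-u_J\le2-2u_J$,
\begin{align*}
Y\le2+\sum_i\big(\xi_i(1-u_i)-2(1-\xi_i)u_i\big).
\end{align*}
The $i$th summand has absolute value at most $2$, mean $-u_i(1-u_i)$
and second moment at most $4u_i(1-u_i)$. Hence
\begin{align*}
\log\EE e^{\mu Y}\le2\mu-\mu V+4\mu^2V\le\mu(2-V/2)\le0,
\end{align*}
and the claim is proved.

If $S(t)<N/2$, then $S(t+1)\le(1-b)S(t)+bN\le5N/8$. Removing the
conditioning,
\begin{align*}
\EE e^{\lambda S(t+1)}\le\EE e^{\lambda S(t)}+e^{5\lambda N/8}.
\end{align*}
As $S(0)\le N/2$, this gives
$\EE e^{\lambda S(t)}\le(t+1)e^{5\lambda N/8}$. By Markov's inequality,
the probability that $S(t)>3N/4$ for some $t<T$ is at most
$T^2e^{-\lambda N/8}$.

Given any history with $S(s)\le3N/4$, \eqref{eq:bd} shows that
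$R(s)\ge7N/8$ has probability at most $e^{-N/32}$. Let
$m=\lfloor N/8\rfloor$ and recall that $R$ increases by at most one per
round. If $\tau\le m$ then $R(0)\ge7N/8$, which has probability at most
$e^{-N/32}$. If $\tau=t>m$ then $R(s)\ge7N/8$ in all $m+1$ rounds
$s=t-m,\ldots,t$. The probability that this happens with
$S(s)\le3N/4$ in each of them is at most
$e^{-N^2/256}\le e^{-\lambda N/8}$. Summing over $t<T$ finishes the
proof.
\end{IEEEproof}

\begin{lemma}
\label{le:early}
As $N\to\infty$, $\PP(\tau<N^2)\to0$ uniformly in $a$ and $b$.
\end{lemma}

\begin{IEEEproof}
For $b\le1/4$ use Lemma \ref{le:drift}, in which $\lambda\ge1/2$ once
$N\ge16$. For $b>1/4$, a variable that is right in round $t-1$ has
$u_i(t)\le1-b(1-\theta)\le31/32$. The event $\tau=t\ge1$ requires
$N-1$ such variables to be right again, so it has probability at most
$(31/32)^{N-1}$. Finally, $\PP(\tau=0)=D^{-N}$.
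\end{IEEEproof}

In the critical range of $b$ we show that the costs of forgetting and
of holding must both be paid.

\begin{lemma}
\label{le:critical}
Fix $D$ and $K\ge1$. Suppose that $a\ge b$ and $1/K\le b\sqrt N\le K$.
For all large $N$ and all $t\ge N^2$,
\begin{align*}
\PP(\tau=t)\le\exp\left(-\kappa_DN^{3/2}+O(N\log N)\right).
\end{align*}
The threshold for $N$ and the implied constant depend only on $D$ and
$K$.
\end{lemma}

\begin{IEEEproof}
Put $\ell=\log(1/\theta)$, $g_r=\theta(1-(1-b)^r)$ and
\begin{align*}
\Gamma(n)=\sum_{r=1}^n\log\frac1{g_r}=n\ell+\sum_{r=1}^n\phi(r).
\end{align*}
Let $w=N+\lceil4/b^2\rceil$. Then $w=O(N)$, so $w\le t$ for large $N$.
By \eqref{eq:theta}, $\ell\ge b/2$, and Lemma \ref{le:calc} gives
$w\ell\ge\Gamma(N)$.

As $a\ge b$, both $\eta$ and $1/D$ are at most $\theta$. By
\eqref{eq:u}, $u_i(s)\le\theta$ always, and $u_i(s)=0$ implies
$u_i(s+r)\le g_r$.

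Suppose that $\tau=t$, so that $u_i(t)>0$ for all $i$. Let $n_i$ be the
least $n\in\{1,\ldots,w-1\}$ with $u_i(t-n)=0$, and put $n_i=w$ if
there is none. If $n_i<w$, then $i$ is wrong in round $t-n_i$ and yet
$u_i(t-n_i+1)>0$, which forces $i=J(t-n_i)$. Thus the values $n_i$
that are less than $w$ are distinct.

Consider the pairs $(i,s)$ with $s=t-n_i+r$ and $1\le r\le n_i$. Give
such a pair the weight $g_r$ if $n_i<w$, and the weight $\theta$ if
$n_i=w$. The weight is an upper bound on $u_i(s)$. Since
$w\ell\ge\Gamma(N)$ and $\Gamma$ is increasing, the product of all the
weights is at most
\begin{align*}
\exp\Big(-\sum_i\Gamma(\min(n_i,N))\Big)
\le\exp\Big(-\sum_{n=1}^N\Gamma(n)\Big),
\end{align*}
where the inequality uses distinctness.

For each of these pairs, either $i$ is right in round $s$ or $i=J(s)$.
This is clear for $s=t$, and for $s<t$ it follows from $u_i(s+1)>0$.
Discard the pairs with $i=J(s)$. There are fewer than $w$ of them, and
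each has weight at least $g_1=b\theta\ge b/D$.

There are at most $w^NN^w$ possibilities for $n_1,\ldots,n_N$ and
$J(t-w+1),\ldots,J(t-1)$. Once these are fixed, the remaining pairs and
their weights are deterministic and \eqref{eq:product} applies.
Therefore
\begin{align*}
\PP(\tau=t)\le w^N\left(\frac{DN}b\right)^w
\exp\Big(-\sum_{n=1}^N\Gamma(n)\Big).
\end{align*}
The prefactor is $\exp(O(N\log N))$. Since $N+1-r\le0$ for $r>N$,
\begin{align*}
\sum_{n=1}^N\Gamma(n)
&\ge\frac{N^2\ell}2+\sum_{r\ge1}\big(N-(r-1)\big)\phi(r)\\
&\ge\frac{(D-1)bN^2}2+\frac{\pi^2N}{6b}-O(N\log N).
\end{align*}
The second line uses Lemma \ref{le:calc} and
$\ell\ge\log(1+(D-1)b)=(D-1)b-O(1/N)$. By the arithmetic-geometric
mean inequality, its first two terms sum to at least
$\kappa_DN^{3/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
If $\PP(\tau=t)\le e^{-B}$ for all $t\ge N^2$, then
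\begin{align*}
\PP(\tau<e^{B-N})\le\PP(\tau<N^2)+e^{-N},
\end{align*}
which tends to zero uniformly by Lemma \ref{le:early}. Part (i) now
follows from Lemma \ref{le:runs} with $\vartheta=\theta$. For (ii), set
$K=200\kappa_D$, take $N$ large and consider four cases.

{\it 1) $b\sqrt N<1/K$.} In Lemma \ref{le:drift} we have
$\lambda\ge K\sqrt N/8$, so $\lambda N/8\ge3\kappa_DN^{3/2}$. Take
$T=\lceil\exp(\kappa_DN^{3/2})\rceil$.

{\it 2) $b\sqrt N>K$.} By \eqref{eq:theta} we may use Lemma
\ref{le:runs} with $\vartheta=1/(1+b)$. As $\log(1+b)\ge b/2$, we can
take $B=KN^{3/2}/4-N-N\log N$.

{\it 3) $1/K\le b\sqrt N\le K$ and $a<b$.} Here $\theta\le1/2$. Lemma
\ref{le:runs} with $\vartheta=1/2$ allows
$B=\frac12N^2\log2-KN^{3/2}-N\log N$.

{\it 4) $1/K\le b\sqrt N\le K$ and $a\ge b$.} Lemma \ref{le:critical}
allows $B=\kappa_DN^{3/2}-O(N\log N)$.

Each case yields the required bound, with constants depending only on
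$D$.
\end{IEEEproof}

\subsection{Lower bounds for short clauses}

We use the following result of Alwen, Blocki and Harsha \cite{ABH},
provided by their DRSample graphs. There is $c_0\in(0,1)$ such that,
for infinitely many $N$, some graph on $\{1,\ldots,N\}$, with edges
directed towards larger indices, has these properties. It contains
every edge $j-1\to j$; each vertex has at most two parents; and after
deleting any set of at most $c_0N/\log N$ vertices, a directed path
with at least $c_0N$ vertices remains.

\begin{IEEEproof}[Proof of Theorem \ref{thm:sat}]
For (i) let $G$ be the path $1\to2\to\cdots\to N$, and for (ii) let $G$
be the graph just described. Then $F(G)$ is an instance of 3-SAT or
4-SAT respectively, with at most $N^2$ clauses.

Here $\theta=\eta=1/2$, and only wrong variables are ever satisfied,
so $u_j(s)\le1/2$ always. In particular $\PP(\tau<N)\le N2^{-N}$.
Realize the draws with independent uniform random variables
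$\omega_j(s)\in[0,1]$, making $j$ right when $\omega_j(s)<u_j(s)$. Call
the site $(j,s)$ open if $\omega_j(s)<1/2$. If $j\ge2$ is right in
round $s+1$, then $(j,s+1)$ is open and either $j$ or $j-1$ was right
in round $s$.

Condition on the history $\mathcal F_s$ through round $s$. Let $Z$
count the sites in round $s+2$ that can be reached from a right
variable in round $s$ by two steps onto open sites, each step
increasing the index by $0$ or $1$. Then $R(s+2)\le Z+2$. One starting
point reaches its three possible endpoints with probabilities at most
$1/4$, $3/8$ and $1/4$, so $\EE[Z\mid\mathcal F_s]\le7R(s)/8$. Also,
$Z$ depends on the status of at most $5R(s)$ sites, each of which can
change it by at most $2$. With $\mu=1/40$, \eqref{eq:bd} gives
\begin{align*}
\EE\big[e^{\mu R(s+2)}\mid\mathcal F_s\big]
\le\exp\left(2\mu+\tfrac{15}{16}\mu R(s)\right).
\end{align*}
It follows that
\begin{align*}
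\exp\Big(\mu R(s+2n)-2\mu n+\frac\mu{16}\sum_{k=0}^{n-1}R(s+2k)\Big)
\end{align*}
is a supermartingale in $n$. For $t\ge N$, take
$n=m=\lfloor N/2\rfloor$ and $s=t-2m$ to obtain
\begin{align}
\label{eq:W}
\EE e^{W_t/640}\le e^{N/20},\quad\text{where }
W_t=\sum_{k=1}^mR(t-2k).
\end{align}

We now bound $W_t$ from below on the event $\tau=t$, using the pebbling
argument of \cite{ABP}. A wrong variable with a wrong parent stays
wrong for the next round. So if a directed path is entirely wrong in
round $s$, induction shows that its $r$th vertex is wrong in rounds
$s,\ldots,s+r-1$. Thus, if $\tau=t$, no directed path with $2k+1$
vertices is entirely wrong in round $t-2k$.

In case (i) this gives $R(t-2k)\ge\lfloor N/(2k+1)\rfloor$, and so
$W_t\ge\frac12N\log N-O(N)$. In case (ii) it gives
$R(t-2k)>c_0N/\log N$ whenever $2k+1\le c_0N$, and so
$W_t\ge c_0^2N^2/(4\log N)$ for large $N$.

Let $Q=N\log N$ in case (i) and $Q=N^2/\log N$ in case (ii). By
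\eqref{eq:W} and Markov's inequality, there is an absolute constant
$c>0$ with $\PP(\tau=t)\le e^{-2cQ}$ for all large $N$ and all
$t\ge N$. Hence $\PP(\tau<e^{cQ})\le N2^{-N}+e^{-cQ}$, which tends to
zero.
\end{IEEEproof}

\end{document}
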